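# Solvability of Generalized Strongly Quasivariational Inequalities for Superposition Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the auxiliary operator $A$ in Zeng's quasivariational inequality, which cancels when $g=I$, can destroy solvability when $g$ is close to $I$. We take a constant constraint set and operators $A,T$ generated by Lipschitz mappings of $\mathbb R^d$, monotone and strongly monotone respectively. If the Lipschitz constant of $g-I$ is below an explicit bound, the problem is always solvable in $\ell^2$. In $L^2(0,1;\mathbb R^d)$, under the same bound, it is solvable for all data if and only if a pointwise inequality holds. Otherwise there are an affine $g$ and an affine constraint for which the solvable loads are nowhere dense. For every nonaffine generator of $A$ and all small values of the parameter $\rho$, this happens with $g$ arbitrarily close to $I$, both in $L^2$ and in $H_0^1$.

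## 1. Introduction

The auxiliary principle treats a variational inequality for an operator $T$ by adding and subtracting a second operator $A$, which the user is free to choose. In 1992, Noor [9] considered this device with a nonlinear $A$. In 1998, Zeng [10] replaced the auxiliary point by $g(u)$ and obtained a quasivariational inequality governed by

$$A(g(u))-A(u)+\rho\,(T(u)-f).$$

In 2000, Cho, He, Cao and Huang [5] included this problem, as their (2.15), in an existence theory without compactness.

For $g=I$ the operator $A$ disappears, and a strongly monotone Lipschitz $T$ gives a solution for every $\rho>0$. The argument of [5], however, estimates $A(g(u))$ and $A(u)$ separately. Its hypotheses imply $(1+\operatorname{Lip}g)\operatorname{Lip}A<\rho\alpha$, where $\alpha$ is the monotonicity constant of $T$, however close $g$ is to $I$. This raises the question of how much of the cancellation survives a small perturbation of $g=I$.

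In this paper, we answer this question for superposition operators. In sequence spaces the cancellation survives (Theorem 4.1). In $L^2$, when $\operatorname{Lip}(g-I)$ satisfies the bound (2.2) below, solvability for all data is equivalent to a pointwise monotonicity inequality (Theorem 4.2). We compute the resulting threshold for scalar $A$ and $T=I$ (Theorem 4.3). For small $\rho$, every nonaffine generator of $A$ produces unsolvable problems arbitrarily near $g=I$, and this also holds for quasilinear elliptic operators (Theorem 4.4).

The closest nonexistence results we know are the following. Lin and Sternfeld [8] constructed Lipschitz self-mappings of noncompact closed convex sets without approximate fixed points. Frasca and Villani [6] gave an unsolvable affine variational inequality on a Hilbert ball. In our problem the nonlinearity is prescribed, and everything we choose is affine. Boccardo and Dacorogna [2] showed that pseudomonotonicity of an operator in divergence form forces monotonicity. That limits a method of proof, whereas we show that solutions themselves fail to exist.

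Our main tool is a sharp nonexistence theorem for Hammerstein equations (Theorem 3.2). The scalar recursion in its proof is known in probability, for example from Bolthausen's work on the TAP equations [3]. The obstruction is akin to non-endogeny in the sense of Aldous and Bandyopadhyay [1].

## 2. Preliminaries

Let $X$ be a measure space and $H$ a separable closed subspace of $L^2(X;\mathbb R^d)$. Let $a:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz. Let $b:\mathbb R^d\to\mathbb R^d$ be strongly monotone with constant $\alpha>0$ and $\beta$-Lipschitz. Define $A,T:H\to H$ by

$$\langle A(u),v\rangle=\int_X a(u)\cdot v,\qquad \langle T(u),v\rangle=\int_X b(u)\cdot v .$$

Fix $\rho>0$ and put $h=\rho b-a$. Given $g:H\to H$, a nonempty closed convex set $K\subset H$ and a load $f\in H$, we consider the following problem:

Find $u\in H$ such that $g(u)\in K$ and

$$\langle A(g(u)),v-g(u)\rangle\ge\langle A(u),v-g(u)\rangle-\rho\langle T(u)-f,v-g(u)\rangle\tag{2.1}$$

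for all $v\in K$. This is problem (2.15) of [5] with $K(u)\equiv K$.

**Special cases of the problem (2.1):**

(I) $X$ is finite or countable, for example $H=\mathbb R^n$ or $H=\ell^2$.

(II) $H=L^2(0,1;\mathbb R^d)$.

(III) $X\subset\mathbb R^d$ is a nonempty bounded open set and $H=\nabla H_0^1(X)$. Then $A$ and $T$ are the operators $-\operatorname{div}a(\nabla\,\cdot)$ and $-\operatorname{div}b(\nabla\,\cdot)$ on $H_0^1(X)$.

For $0<\varepsilon<1$, let $\mathcal G_\varepsilon$ be the set of mappings $g$ with $\operatorname{Lip}(g-I)\le\varepsilon$. Each is a bi-Lipschitz bijection of $H$. Our closeness condition is

$$\kappa:=\rho\alpha-(L+\rho\beta)\frac{\varepsilon}{1-\varepsilon}>0.\tag{2.2}$$

For any $a,b,\rho$, it holds for all sufficiently small $\varepsilon$.

**Definition 2.1.** The problem (2.1) is called

(i) *$\varepsilon$-solvable* if it has a solution for all $g\in\mathcal G_\varepsilon$, all $K$ and all $f$;

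(ii) *$\varepsilon$-unstable* if, for every $\zeta>0$, there are an affine $g\in\mathcal G_\varepsilon$ with $\|g(0)\|<\zeta$ and a closed affine subspace $K$ such that the set of loads admitting a solution is nowhere dense in $H$.

With $w=g(u)$, the problem (2.1) becomes the variational inequality on $K$ for the Lipschitz operator

$$B(w)=A(w)+(\rho T-A)(g^{-1}(w))$$

and the load $\rho f$. We need two lemmas. The first is a case of Brezis's theorem for pseudomonotone operators.

**Lemma 2.2** [4]. *Let $B:H\to H$ be Lipschitz. Suppose that, for some $w'\in K$, we have $\langle B(w),w-w'\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$. Suppose also that $B$ is monotone or of class $(S)_+$. The latter means that $w_n\rightharpoonup w$ and $\limsup\langle B(w_n)-B(w),w_n-w\rangle\le0$ imply $w_n\to w$. Then the variational inequality for $B$ on $K$ is solvable for every load.*

**Lemma 2.3.** *Let $g\in\mathcal G_\varepsilon$, $w'\in H$, $c=g^{-1}(w')-w'$ and $C(w)=A(w)-A(w+c)$. Then*

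$$\langle B(w)-B(w'),w-w'\rangle\ge\kappa\|w-w'\|^2+\langle C(w)-C(w'),w-w'\rangle\tag{2.3}$$

*for all $w\in H$. In particular, (2.2) implies the coercivity condition of Lemma 2.2.*

*Proof.* Put $u=g^{-1}(w)$, $x=u-g^{-1}(w')$ and $y=w-w'$. Since $\|y-x\|\le\varepsilon\|x\|$, we have

$$\|u-w-c\|=\|x-y\|\le\frac{\varepsilon}{1-\varepsilon}\|y\|.$$

Moreover,

$$B(w)=C(w)+\rho T(w+c)+(\rho T-A)(u)-(\rho T-A)(w+c)$$

and $B(w')=C(w')+\rho T(w'+c)$. Subtracting and pairing with $y$ gives (2.3). Coercivity follows because $\|C(w)\|\le L\|c\|$. ∎

## 3. Construction of Unsolvable Problems

In this section, we first construct Hammerstein equations without approximate solutions and then embed them in (2.1).

Let $E=L^2(0,1)$. On the probability space $(0,1)$, choose independent standard Gaussian variables $\gamma_{k,i}$ $(k,i\ge1)$ that generate the Lebesgue $\sigma$-algebra up to null sets. Let $\mathbb E_k$ be conditional expectation given the $\gamma_{l,i}$ with $l\le k$, so that $\mathbb E_0$ is the mean. Then $\mathbb E_kv\to v$ for every $v\in E$.

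For $k\ge1$, choose an orthonormal basis $(e_{k,i})_{i\ge1}$ of the range of $\mathbb E_k-\mathbb E_{k-1}$. Define a linear operator $V:E\to E$ of norm one by

$$V1=0,\qquad Ve_{k,i}=\gamma_{k+1,i}.$$

Every $Vv$ lies in the closed linear span of the $\gamma_{k,i}$ with $k\ge2$, and

$$\|Vv-\mathbb E_{k+1}Vv\|=\|v-\mathbb E_kv\|\qquad(k\ge0).\tag{3.1}$$

We use the following form of Mehler's formula.

**Lemma 3.1** [7]. *Let $\xi$ lie in the closed linear span of the $\gamma_{k,i}$, with $\|\xi\|=\sigma>0$ and $\|\xi-\mathbb E_k\xi\|=\sigma t$. Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitz, and let $c_n(\sigma)$ be the coefficients of $\varphi(\sigma\,\cdot)$ in the orthonormal Hermite basis of the standard Gaussian measure. Then $\|\varphi(\xi)-\mathbb E_k\varphi(\xi)\|=\sigma\Psi_\sigma(t)$, where*

$$\Psi_\sigma(t)=\frac1\sigma\Big(\sum_{n\ge1}c_n(\sigma)^2\big(1-(1-t^2)^n\big)\Big)^{1/2}\qquad(0\le t\le1).$$

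**Theorem 3.2.** *Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitz with $\limsup_{|t|\to\infty}|\varphi(t)/t|<1$.*

(i) *If $\operatorname{Lip}\varphi\le1$, then $v=\varphi(Vv+z)$ has a solution $v\in E$ for every $z\in E$.*

(ii) *If $\operatorname{Lip}\varphi>1$, then there is $z\in E$ such that*

$$\inf_{v\in E}\|v-\varphi(Vv+z)\|>0.$$

*Proof.* (i) The mapping $v\mapsto\varphi(Vv+z)$ is nonexpansive and leaves a large closed ball invariant. It has a fixed point by the Browder–Göhde–Kirk theorem.

(ii) There is a point of differentiability at which $|\varphi'|>1$. Since constants can be absorbed in $z$, we may assume that $|\varphi'(0)|>1$. The growth condition shows that $\varphi$ is not affine. We record three properties of $\Psi$.

(a) $\Psi_\sigma(t)$ is nondecreasing in $t$. It is continuous in $\sigma>0$, because it is a seminorm of $\varphi(\sigma\,\cdot)/\sigma$ dominated by the Gaussian $L^2$ norm.

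(b) $\Psi_\sigma(1)$ is the standard deviation of $\varphi(\sigma\gamma_{1,1})/\sigma$. Hence dominated convergence and the growth condition give

$$\lim_{\sigma\to0}\Psi_\sigma(1)=|\varphi'(0)|>1,\qquad \limsup_{\sigma\to\infty}\Psi_\sigma(1)<1.$$

(c) $\Psi_\sigma(1/2)>\Psi_\sigma(1)/2$. Indeed, $1-(3/4)^n\ge1/4$ for $n\ge1$, strictly for $n\ge2$, and some $c_n(\sigma)$ with $n\ge2$ is nonzero.

For $\eta>0$ and $v\in E$, put

$$\xi=Vv+\eta\gamma_{1,1},\qquad \sigma=\|\xi\|\ge\eta,\qquad r=\|v-\varphi(\xi)\|.$$

Let $\delta_{-1}=1$ and $\delta_k=\|v-\mathbb E_kv\|/\sigma$ for $k\ge0$. By (3.1),

$$\delta_0=\sqrt{1-\eta^2/\sigma^2},\qquad \|\xi-\mathbb E_k\xi\|=\sigma\delta_{k-1}\quad(k\ge0).$$

Applying the orthogonal projection $I-\mathbb E_k$ to $v-\varphi(\xi)$ and using Lemma 3.1, we obtain

$$|\delta_k-\Psi_\sigma(\delta_{k-1})|\le r/\sigma\qquad(k\ge0).\tag{3.2}$$

Suppose that (ii) fails. Then, along a sequence $\eta\to0$, we can choose $v$ with $r\le\eta^2$, so that $r/\sigma\to0$.

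First use (3.2) with $k=0$. Since $\delta_0\le1$, property (b) shows that $\sigma$ stays away from zero. Therefore $\delta_0\to1$ and $\Psi_\sigma(1)\to1$. By (b) again, $\sigma$ is bounded. Passing to a subsequence, we have $\sigma\to\sigma_*>0$ and $\Psi_{\sigma_*}(1)=1$.

By (a) and (c), some member of this subsequence satisfies

$$\delta_0\ge\tfrac12,\qquad \Psi_\sigma(\tfrac12)-r/\sigma\ge\tfrac12.$$

For this member, (3.2) and induction give $\delta_k\ge1/2$ for all $k$. This contradicts $\mathbb E_kv\to v$. ∎

We next describe what is needed to place such an equation inside $H$.

**Definition 3.3.** A *pattern* is a finite family of weights $\theta_j>0$ with sum one, together with vectors $u_j,w_j,x_j,y_j\in\mathbb R^d$.

A *cell* is a set $Z\subset X$ of finite positive measure $|Z|$, equipped with a measurable function $s:Z\to(0,1)$ and a measurable index $j$ on $Z$, such that:

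- under the normalized measure on $Z$, $s$ is uniformly distributed, $j$ has distribution $(\theta_j)$, and they are independent;
- for every $v\in E$, the functions $v(s)x_j\mathbf 1_Z$ and $v(s)y_j\mathbf 1_Z$ belong to $H$.

The pattern is *realizable* if, for all $\lambda,\zeta>0$, there are pairwise disjoint cells $Z_n,Z_n'$ $(n\ge1)$ and elements $\bar u,\bar w\in H$ such that

$$|Z_n'|=\lambda|Z_n|,\qquad \sum_n|Z_n|<\zeta,\qquad \|\bar u\|,\|\bar w\|<\zeta,$$

with $(\bar u,\bar w)=(u_j,w_j)$ on every $Z_n$ and $(\bar u,\bar w)=(0,0)$ on every $Z_n'$.

In case (II) every pattern is realizable. Take short disjoint intervals, divide each in the proportions $\theta_j$, and let $s$ map each piece affinely onto $(0,1)$.

To a pattern we associate the real Lipschitz functions

$$P_0(t)=\sum_j\theta_j\,a(w_j+ty_j)\cdot y_j,\qquad Q(t)=-\sum_j\theta_j\,h(u_j+tx_j)\cdot y_j .$$

**Lemma 3.4.** *Assume (2.2). Suppose that a realizable pattern satisfies*

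$$\sum_j\theta_j|y_j-x_j|^2\le\varepsilon^2\sum_j\theta_j|x_j|^2\tag{3.3}$$

*and that $P_0-Q$ is not nondecreasing. Then (2.1) is $\varepsilon$-unstable.*

*Proof. Step 1: the scalar equation.* Put $Y=\sum_j\theta_j|y_j|^2$, which is positive because $P_0-Q$ is not constant. Let

$$R(t)=\rho\sum_j\theta_j\,b(ty_j)\cdot y_j,\qquad P_\lambda=P_0+\lambda R\quad(\lambda\ge0).$$

Let $p(\lambda)$ be the infimum of the difference quotients of $P_\lambda$, and $q$ the supremum of those of $Q$. The hypothesis and the monotonicity of $a$ give $q>p(0)\ge0$. The difference quotients of $R$ lie in $[\rho\alpha Y,\rho\beta Y]$. Thus $p$ is continuous, strictly increasing and unbounded, and $p(\lambda_0)=q$ for some $\lambda_0>0$.

Since $a+h=\rho b$, we have

$$P_\lambda(t)-Q(t)=(1+\lambda)R(t)+\sum_j\theta_j\big(h(tx_j)-h(ty_j)\big)\cdot y_j+O(1).$$

By (3.3), $\sum_j\theta_j|x_j-y_j|^2\le\varepsilon^2Y/(1-\varepsilon)^2$. Consequently,

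$$|P_\lambda(t)-Q(t)|\ge\kappa Y|t|-C_\lambda\tag{3.4}$$

for some constant $C_\lambda$.

Choose $\nu>0$ so small that $\nu\operatorname{Lip}Q<\kappa Y$ and, with $\tilde v=v+\nu Vv$,

$$\sum_j\theta_j\big(\|vy_j-\tilde vx_j\|^2-\varepsilon^2\|\tilde vx_j\|^2\big)\le\lambda_0\varepsilon^2\|v\|^2\qquad(v\in E).\tag{3.5}$$

This is possible because the left side is nonpositive for $\nu=0$ and changes by $O(\nu)\|v\|^2$.

Now fix $\lambda>\lambda_0$ with $q<p(\lambda)<(1+\nu)q$, and write $P=P_\lambda$, $p=p(\lambda)$. There are points $t_0,t_1$ of differentiability of $P,Q$, respectively, such that

$$0<Q'(t_1)<P'(t_0)<(1+\nu)Q'(t_1).$$

Put

$$G(t,\xi)=P(t_0+t)-Q(t_1+t+\nu\xi),\qquad r_0=G(0,0).$$

The difference quotients of $G$ in $t$ are at least $p-q>0$. Hence $G(\varphi(\xi),\xi)=r_0$ defines a Lipschitz function $\varphi$ with $\varphi(0)=0$, and

$$|G(t,\xi)-r_0|\ge(p-q)\,|t-\varphi(\xi)|.$$

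Expanding the defining equation at $\xi=0$ gives

$$\varphi'(0)=\frac{\nu Q'(t_1)}{P'(t_0)-Q'(t_1)}>1.$$

By (3.4), $\kappa Y|\varphi(\xi)|\le\nu(\operatorname{Lip}Q)|\xi|+O(1)$. Thus Theorem 3.2(ii) applies, and there are $z\in E$ and $c_0>0$ such that

$$\|G(v,Vv+z)-r_0\|\ge c_0\qquad(v\in E).\tag{3.6}$$

*Step 2: the data $g$ and $K$.* Realize the pattern with this $\lambda$ and a small $\zeta$. Define $J_n:E\to H$ by

$$J_nv=v(s)y_j\mathbf 1_{Z_n\cup Z_n'}.$$

These mappings have mutually orthogonal ranges, and $\|J_nv\|^2=(1+\lambda)Y|Z_n|\,\|v\|^2$. For sequences $\mathbf v=(v_n)$ in $E$ with $\sum_n|Z_n|\,\|v_n\|^2<\infty$, set

$$W(\mathbf v)=\bar w+\sum_nJ_n(t_0+v_n),$$

$$U(\mathbf v)=\bar u+\sum_n\Big[\big(t_1+v_n+\nu(Vv_n+z)\big)(s)\,x_j\mathbf 1_{Z_n}+(t_0+v_n)(s)\,y_j\mathbf 1_{Z_n'}\Big].$$

The range $K$ of $W$ is a closed affine subspace of $H$. Let $U',W'$ denote the linear parts of $U,W$. They agree on each $Z_n'$, so (3.5) gives

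$$\|W'\mathbf v-U'\mathbf v\|^2-\varepsilon^2\|U'\mathbf v\|^2\le\varepsilon^2(\lambda_0-\lambda Y)\sum_n|Z_n|\,\|v_n\|^2 .$$

We may assume from the outset that $Y=1$, since multiplying all $x_j,y_j$ by one positive constant preserves the hypotheses. The right side is then nonpositive.

Hence $D(U'\mathbf v)=W'\mathbf v-U'\mathbf v$ defines a linear operator of norm at most $\varepsilon$ on the range of $U'$. Extend it by continuity to the closure, and by zero on the orthogonal complement. Then

$$g(u)=W(0)+(I+D)(u-U(0))$$

is an affine member of $\mathcal G_\varepsilon$ with $g(U(\mathbf v))=W(\mathbf v)$. Moreover, $\|g(0)\|\le\|W(0)\|+2\|U(0)\|$, which tends to zero with $\zeta$.

*Step 3: the loads.* Suppose that $u$ solves (2.1). Then $g(u)=W(\mathbf v)$ for some $\mathbf v$, and $u=U(\mathbf v)$ because $g$ is injective. Test (2.1) with $g(u)\pm J_nv$, $v\in E$. On $Z_n'$ we have $u=g(u)$, so the two terms containing $a$ cancel there. We obtain

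$$G(v_n,Vv_n+z)=f_n,\qquad\text{where } f_n=\rho\,|Z_n|^{-1}J_n^*f .$$

By (3.6), there is no solution when $f$ belongs to the open set

$$O=\{f\in H:\ \|f_n-r_0\|<c_0\text{ for some }n\}.$$

Given any $f\in H$, replace its component in the range of $J_n$ by $J_n\big(r_0/(\rho(1+\lambda)Y)\big)$. The new load has $f_n=r_0$, so it lies in $O$. Both the removed and the inserted components tend to zero as $n\to\infty$. Therefore $O$ is dense. ∎

## 4. Existence and Nonexistence Theorems

In this section, we apply the preceding lemmas to the cases (I)–(III). In sequence spaces, closeness of $g$ to the identity is sufficient.

**Theorem 4.1.** *In case (I), condition (2.2) implies that (2.1) is $\varepsilon$-solvable.*

*Proof.* Let $w_n\rightharpoonup w'$, and take $c$ and $C$ as in Lemma 2.3. We have $|a(w_n)-a(w_n+c)|\le L|c|$ pointwise. On a countable space, the functions dominated by $L|c|$ form a compact subset of $L^2$. Hence $\{C(w_n)\}$ is relatively compact, and

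$$\langle C(w_n)-C(w'),w_n-w'\rangle\to0.$$

By (2.3), $B$ is coercive and of class $(S)_+$. Lemma 2.2 gives a solution. ∎

Our main result shows that in $L^2$ solvability for all data requires monotonicity.

**Theorem 4.2.** *In case (II), assume (2.2). If there is $\tau\ge0$ such that*

$$\big(a(w+y)-a(w)+h(u+x)-h(u)\big)\cdot y\ \ge\ \tau\big(\varepsilon^2|x|^2-|y-x|^2\big)\tag{4.1}$$

*for all $u,w,x,y\in\mathbb R^d$, then (2.1) is $\varepsilon$-solvable. If there is no such $\tau$, then (2.1) is $\varepsilon$-unstable.*

*Proof.* Suppose that (4.1) holds. Integrating it shows that $B$ is monotone for every $g\in\mathcal G_\varepsilon$. Lemmas 2.2 and 2.3 then give a solution.

For the converse we use the familiar multiplier argument of the S-lemma. For a quadruple $(u,w,x,y)$, let $M$ be the left side of (4.1) and let $N=|y-x|^2-\varepsilon^2|x|^2$. We claim that, if no $\tau$ exists, there are two quadruples, possibly equal, and positive weights such that

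$$\theta_1N_1+\theta_2N_2\le0,\qquad \theta_1M_1+\theta_2M_2<0.\tag{4.2}$$

Suppose otherwise. Then $M\ge0$ whenever $N\le0$. Quadruples with $N<0$ exist, so

$$\tau=\inf\{M/|N|:N<0\}$$

is finite and nonnegative, and $M+\tau N\ge0$ whenever $N\le0$. If $N_1>0>N_2$, the weights $1/N_1$ and $1/|N_2|$ give $M_1/N_1+M_2/|N_2|\ge0$. Taking the infimum over the second quadruple yields $M_1+\tau N_1\ge0$. Thus (4.1) holds, which proves the claim.

Normalize the weights in (4.2). The resulting pattern is realizable and satisfies (3.3). Also,

$$(P_0-Q)(1)-(P_0-Q)(0)=\theta_1M_1+\theta_2M_2<0.$$

Lemma 3.4 completes the proof. ∎

For scalar operators, Theorem 4.2 yields a closed formula.

**Theorem 4.3.** *Let $H=L^2(0,1)$ and $T=I$. Put $m=\operatorname{ess\,inf}a'\ge0$, $L=\operatorname{ess\,sup}a'$ and $\ell=(L-m)/2$. Assume (2.2), that is, $\rho(1-2\varepsilon)>\varepsilon L$, and let*

$$\rho_*=\begin{cases}L-m+\varepsilon m,&\text{if }\varepsilon\ell\le(1-\varepsilon^2)m,\\[2pt] \ell+\sqrt{m^2+\ell^2/(1-\varepsilon^2)},&\text{otherwise.}\end{cases}$$

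*Then (2.1) is $\varepsilon$-solvable if $\rho\ge\rho_*$, and $\varepsilon$-unstable if $\rho<\rho_*$.*

*Proof.* Condition (4.1) is equivalent to the nonnegativity of the two quadratic forms

$$(m+\tau)y^2+(\rho-p-2\tau)xy+\tau(1-\varepsilon^2)x^2,\qquad p\in\{m,L\}.$$

Sufficiency holds because all difference quotients of $a$ lie in $[m,L]$. For necessity, replace $(x,y)$ by $(tx,ty)$ at points $u,w$ of differentiability, divide by $t^2$ and let $t\to0$. Then let $a'(w)\to m$ and $a'(u)\to p$.

Put $r=2\sqrt{(1-\varepsilon^2)\tau(m+\tau)}$, which runs through $[0,\infty)$ with $\tau$, and

$$\sigma(r)=m+2\tau=\sqrt{m^2+r^2/(1-\varepsilon^2)}.$$

The discriminant conditions become

$$L-m+\sigma(r)-r\le\rho\le\sigma(r)+r.$$

This interval is nonempty exactly when $r\ge\ell$. Its endpoints are continuous in $r$ and tend to infinity. Thus a suitable $r$ exists exactly when

$$\rho\ge L-m+\min_{r\ge\ell}\big(\sigma(r)-r\big).$$

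On $[0,\infty)$, the convex function $\sigma(r)-r$ attains its minimum $\varepsilon m$ at $r=(1-\varepsilon^2)m/\varepsilon$. The right side therefore equals $\rho_*$. ∎

We now let $\varepsilon$ be arbitrarily small and include elliptic operators. Define

$$\omega=\sup\ e\cdot\big(Da(u)-Da(w)\big)e,$$

where the supremum is over unit vectors $e$ and points $u,w$ of differentiability of $a$.

**Theorem 4.4.** *In cases (II) and (III), the following statements hold.*

(i) *If $\rho\alpha>\omega$, then (2.1) is $\varepsilon$-solvable, with a unique solution, whenever $\varepsilon$ is so small that $\kappa>\omega$.*

(ii) *If $\rho\beta<\omega$, then (2.1) is $\varepsilon$-unstable for every $\varepsilon\in(0,1)$.*

(iii) *$\omega>0$ unless $a$ is affine.*

*Proof.* (i) For $c\in\mathbb R^d$, the derivative of the Lipschitz mapping $a-a(\cdot+c)+\omega I$ has a nonnegative quadratic form almost everywhere. This mapping is therefore monotone. By (2.3), $B$ is strongly monotone with constant $\kappa-\omega$, which gives existence and uniqueness.

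(ii) Since $\mathcal G_\varepsilon$ increases with $\varepsilon$, we may decrease $\varepsilon$ and assume (2.2). Choose points $u_*,w_*$ of differentiability and an orthonormal basis $e_1,\dots,e_d$ such that

$$e_1\cdot\big(Da(u_*)-Da(w_*)\big)e_1>\rho\beta.$$

Take the pattern with $2d$ equal weights, $u_j=u_*$, $w_j=w_*$, and $x_j=y_j$ running through $\pm ke_1,\pm e_2,\dots,\pm e_d$. It satisfies (3.3). As $t\downarrow0$,

$$(P_0-Q)(t)-(P_0-Q)(0)\le t\sum_j\theta_j\Big(y_j\cdot\big(Da(w_*)-Da(u_*)\big)y_j+\rho\beta|y_j|^2\Big)+o(t).$$

Fix $k$ so large that the sum is negative. By Lemma 3.4, it remains to realize this pattern in case (III).

Let $\psi(x)=\max_j y_j\cdot x$ and $Z=\{\psi<1\}$. Let $j(x)$ be the maximizing index, which is unique almost everywhere, and put $s=\psi^d$. The index divides the box $Z$ into $2d$ pyramids of equal volume, and $s$ is uniformly distributed on each. For $v\in C_c(0,1)$,

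$$v(s)\,y_j=\nabla\Big(-\int_{\psi(x)}^1v(t^d)\,dt\Big)\quad\text{almost everywhere in }Z.$$

The function in parentheses is Lipschitz and vanishes near $\partial Z$. By density, $v(s)y_j\in\nabla H_0^1(Z)$ for every $v\in E$. Hence every translated and dilated copy of $Z$ contained in $X$ is a cell.

Take a small ball $S$ with centre $x_0$ whose double $2S$ is compactly contained in $X$. Let $\chi$ be a standard cutoff equal to one on $S$ and supported in $2S$. Put

$$\bar u=\nabla\big(\chi\,u_*\cdot(x-x_0)\big),\qquad \bar w=\nabla\big(\chi\,w_*\cdot(x-x_0)\big).$$

These fields are bounded independently of the radius of $S$, so their norms tend to zero with it. Finally, choose sufficiently small disjoint copies $Z_n\subset S$ and $Z_n'\subset X\setminus 2S$ of $Z$, with $|Z_n'|=\lambda|Z_n|$. This realizes the pattern.

(iii) If $\omega=0$, the symmetric part $(s_{ij})$ of $Da$ is constant almost everywhere. The distributional identity

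$$\partial_j\partial_ka_i=\partial_js_{ik}+\partial_ks_{ij}-\partial_is_{jk}$$

then shows that $a$ is affine. ∎

**Example 4.5.** Solvability can also be lost without any constraint. Let $K=H=L^2(0,1)$, $a(t)=t+t^+$, $T=I$ and $\rho=1$. Then (2.1) reads

$$g(u)+g(u)^+-u^+=f,\tag{4.3}$$

which is $u=f$ when $g=I$. Take $0<\nu<1$ and $(1+\nu)^{-1}<\vartheta<1$. Let $t=\varphi(\xi)$ solve

$$t-1+(t-1)^+-\big(1+\vartheta(t+\nu\xi)\big)^+=-2.$$

The difference quotients of the left side in $t$ are at least $1-\vartheta$, so $\varphi$ is well defined and Lipschitz. Moreover,

$$\varphi'(0)=\frac{\vartheta\nu}{1-\vartheta}>1,\qquad |\varphi(\xi)|\le\nu|\xi|+O(1).$$

Let $z$ be given by Theorem 3.2(ii), and define an affine bijection $g_0$ by

$$g_0\big(1+\vartheta(v+\nu Vv+\nu z)\big)=v-1.$$

For $g=g_0$, equation (4.3) has no solution when $f$ lies in a certain ball about the constant $-2$. The linear part of $g_0$ tends to $I$ in norm as $\nu\to0$.

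Now let $g$ act by rescaled copies of $g_0$ on infinitely many disjoint intervals of small total length, and as the identity elsewhere. Changing any load to $-2$ on one of these intervals places it in an open set of unsolvable loads, and the change can be made arbitrarily small. Thus the left side of (4.3) has nowhere dense range for affine mappings $g$ arbitrarily close to $I$.

**Remark 4.6.**

(i) For $b=I$, which in case (III) means $T=-\Delta$, Theorem 4.4 identifies $\omega$ as the critical value of $\rho$. For general $b$ in case (III), it leaves the range $\omega/\beta\le\rho\le\omega/\alpha$ undecided.

(ii) Theorem 4.2 concerns solvability for all constraint sets. We do not claim a criterion for a single prescribed $K$, including $K=H$.
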